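\documentclass[preprint,3p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{hypothesis}{Planted Partition Hypothesis}
\DeclareMathOperator{\area}{area}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{On the Approximability of Manufacturing Cell Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Manufacturing Cell Formation Problem (MCFP) asks for a block diagonal arrangement of a binary machine-part matrix with maximum grouping efficacy. The problem is known to be NP-hard, and we study how well it can be approximated. Let $M$ be the smaller dimension of the matrix and $\mu^*$ the optimal efficacy. We give a deterministic polynomial-time algorithm that attains efficacy at least $(\mu^*)^2/5$ and has approximation ratio $\sqrt5\,M^{1/4}$. Both exponents are optimal under the conjecture that planted partitions of $n$ vertices into $n^{1/2-\Omega(1)}$ communities cannot be recovered efficiently below the Kesten--Stigum threshold. A second algorithm attains efficacy $(1-\eps)\mu^*/(2-\mu^*)$. It runs in polynomial time when $\mu^*$ is bounded below by a constant, and in time $2^{O(\sqrt M\log^2M)}$ times a polynomial on all instances. Thus every fixed lower bound on $\mu^*$ permits a $(2+\eps)$-approximation, and we prove that $2$ cannot be replaced by a smaller constant unless $\mathrm P=\mathrm{NP}$. Finally, a reduction from Densest $k$-Subgraph excludes a ratio of $2^{(\log M)^{1-\eps}}$ on general instances under a worst-case assumption on 3SAT.
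\end{abstract}

\end{frontmatter}

\section{Introduction}

An instance of the Manufacturing Cell Formation Problem (MCFP) is a binary matrix that records which machines process which parts. We identify it with a bipartite graph $G=(U,V,E)$, where $U$ is the set of rows, $V$ the set of columns, and $E$ the set of ones. Let $m=|E|\ge1$ and, after transposing if necessary, $M=|U|\le|V|$. A \emph{cell} is a pair $(A,B)$ with $A\subseteq U$ and $B\subseteq V$. It contains $e(A,B)$ ones and $z(A,B)$ zeros, and its \emph{area} is $|A||B|$. A \emph{solution} $\cC$ is a family of vertex-disjoint cells, and $e(\cC)$, $z(\cC)$, $\area(\cC)$ denote sums over its cells. The task is to maximize the \emph{grouping efficacy}
\[
\mu(\cC)=\frac{e(\cC)}{m+z(\cC)} .
\]
This is the Jaccard similarity between $E$ and the set of entries covered by the cells. We write $\mu^*$ for the optimum. An algorithm has \emph{ratio} $\alpha$ if it always attains efficacy at least $\mu^*/\alpha$.

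\begin{figure}[hbt]
\[
\left(\begin{array}{cc|cc}1&1&0&0\\1&0&1&0\\\hline0&0&1&1\end{array}\right)
\]
\caption{A solution with two cells.}\label{fig:ex}
\end{figure}

In Figure~\ref{fig:ex}, the diagonal blocks contain five of the six ones and one zero, so the efficacy is $5/7$. A row or column that lies in no cell can be regarded as a cell with an empty side. Versions that forbid such cells are treated in Section~\ref{sec:size}.

Grouping efficacy is due to Kumar and Chandrasekharan~\cite{KC} and has become the standard objective in cell formation. Heuristics for it include the evolutionary algorithm of Gon\c{c}alves and Resende~\cite{GR}. Pinheiro et al.~\cite{Pinheiro} observed that the MCFP has the same solutions as the Bicluster Graph Editing Problem (BGEP), which minimizes $m-e(\cC)+z(\cC)$. They used this to design exact methods, and found that the two objectives nearly agree on benchmark instances. Bychkov and Batsyn~\cite{BB} gave a further exact model. Batsyn et al.~\cite{BBB} proved by a reduction from the BGEP that maximizing efficacy is NP-hard.

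The BGEP has constant-factor approximation algorithms, such as those of Ailon et al.~\cite{AALZ} and Chawla et al.~\cite{CMSY}. The resemblance between the problems therefore raises the question of how much efficacy an efficient algorithm can guarantee. Two obvious solutions give ratio $\sqrt M$ (Lemma~\ref{lem:trivial}). We know of no better published guarantee, and of no published inapproximability result for this objective.

We answer the question with upper and lower bounds. In Section~\ref{sec:alg}, we reduce the MCFP to finding one cell that is profitable at given row and column prices. A pivoting rule for this task gives efficacy $(\mu^*)^2/5$ and ratio $\sqrt5\,M^{1/4}$ in polynomial time (Theorem~\ref{thm:square}). A sampling rule gives efficacy $(1-\eps)\mu^*/(2-\mu^*)$, in polynomial time whenever $\mu^*$ is bounded below (Theorem~\ref{thm:two}). In Section~\ref{sec:hard}, we show that the exponents $2$ and $1/4$ are optimal under an established average-case conjecture on planted partitions (Theorem~\ref{thm:planted}). We then prove that the factor $2$ for bounded efficacy is optimal unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:np}), and we give a worst-case reduction from Densest $k$-Subgraph (Theorem~\ref{thm:dks}). Borrowed techniques are credited where they are used. Section~\ref{sec:concl} summarizes the results and lists open questions.

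We use two Chernoff bounds throughout. If $Y$ is a sum of independent indicators with mean $\nu$, then
\begin{equation}\label{eq:chernoff}
\Pr[Y\le(1-\gamma)\nu]\le\exp(-\gamma^2\nu/2)\quad(0<\gamma<1),\qquad \Pr[Y\ge x]\le2^{-x}\quad(x\ge6\nu).
\end{equation}
We also use the fact that every solution satisfies
\begin{equation}\label{eq:basic}
m+z(\cC)\ge\max\{m,\area(\cC)\}.
\end{equation}

\section{Pricing Approach for the MCFP}\label{sec:alg}

Solving the BGEP, even exactly, does not give a good ratio for the MCFP. Consider an $M\times M$ matrix whose entries are independently $1$ with probability $0.49$. With high probability a single cell has efficacy at least $0.48$. In an optimal BGEP solution every cell has density at least $1/2$, since otherwise dissolving the cell saves edits. By Hoeffding's inequality and a union bound, with high probability all such cells satisfy $|A||B|=O((|A|+|B|)\log M)$. Hence every optimal BGEP solution has efficacy $O(\log M/M)$.

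We therefore work with the efficacy directly. Zero rows and columns do not affect $\mu^*$, so in this section we assume that there are none. Let $N(v)$ be the neighborhood of $v$, and put $\deg(A)=e(A,V)$.

\begin{lemma}\label{lem:trivial}
A solution of efficacy at least $M^{-1/2}$ can be found in polynomial time.
\end{lemma}

\begin{proof}
The single cell $(U,V)$ has efficacy $m/(M|V|)$. Giving each row its own cell and attaching each column to one adjacent row yields efficacy $|V|/m$. The product of these two values is $1/M$.
\end{proof}

\subsection{From Profitable Cells to Solutions}

Fix a rational target $\lambda\in(0,1]$. As in Dinkelbach's method~\cite{Dinkelbach}, we rewrite $\mu(\cC)\ge\lambda$ as $e(\cC)-\lambda z(\cC)\ge\lambda m$. This leads to the following relaxation, with one variable for each cell $C$:
\begin{equation}\label{eq:lp}
\max\ \sum_C\bigl(e(C)-\lambda z(C)\bigr)x_C\qquad\text{s.t.}\qquad\sum_{C\ni v}x_C\le1\quad\forall v\in U\cup V,\qquad x\ge0 .
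\end{equation}
A \emph{price vector} is a rational vector $w\ge0$ indexed by $U\cup V$ whose entries sum to at most $\lambda m$. The \emph{profit} of a cell is
\[
g(A,B)=e(A,B)-\lambda z(A,B)-w(A\cup B).
\]
A \emph{separation routine} receives $\lambda$ and a price vector, and either returns a cell of positive profit or fails.

The next lemma combines two known tools. One is the ellipsoid method with an incomplete dual oracle, as in Carr and Vempala~\cite{CV}. The other is the correlated rounding of Kleinberg and Tardos~\cite{KT}. Both have been used for the analogous cluster LP of correlation clustering~\cite{Cao,GSS}.

\begin{lemma}\label{lem:round}
Given $\lambda$ and a separation routine, one can either observe a failure of the routine or construct a solution of efficacy at least $\lambda/(2-\lambda)$. This takes polynomially many calls and deterministic polynomial additional time.
\end{lemma}

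\begin{proof}
Apply the ellipsoid algorithm for deciding emptiness of a rational polyhedron~\cite[Chapter~6]{GLS} to the system
\[
w\ge0,\qquad w(U\cup V)\le\lambda m,\qquad w(C)\ge e(C)-\lambda z(C)\quad\forall C .
\]
Queries that satisfy the first two conditions are passed to the routine. If it never fails, then every query is cut off and the algorithm declares the system infeasible. Let $\cL$ be the list of cells returned. The same run is valid for the system restricted to $\cL$, so that system is also infeasible. By duality, \eqref{eq:lp} restricted to $\cL$ has a solution $x$ of value greater than $\lambda m$. Compute one, and add one-vertex cells to make all vertex constraints tight.

For $u\in U$ and $v\in V$, put $y_{uv}=\sum_{C\ni u,v}x_C$. Let $\bar y$ be the average of $y$ over the ones and $Z$ its sum over the zeros. Then $m\bar y\ge\lambda(m+Z)$, and in particular $\bar y\ge\lambda$.

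Draw cells independently with probabilities proportional to $x_C$. From each draw, make a new cell out of those of its vertices that are still unassigned. Vertices $u$ and $v$ end up together exactly when the first draw meeting $\{u,v\}$ contains both. This has probability $y_{uv}/(2-y_{uv})$, which is convex in $y_{uv}$ and at most $y_{uv}$. The resulting solution $\cC$ therefore satisfies
\[
\E\,e(\cC)\ge\frac{m\bar y}{2-\bar y}\ge\frac{\lambda}{2-\lambda}(m+Z)\ge\frac{\lambda}{2-\lambda}\bigl(m+\E\,z(\cC)\bigr).
\]

After any sequence of draws, two unassigned vertices still end up together with probability $y_{uv}/(2-y_{uv})$. So the conditional expectation of $e(\cC)-\frac{\lambda}{2-\lambda}(m+z(\cC))$ is computable. At each step choose a cell that contains an unassigned vertex and does not decrease this expectation. After at most $|U|+|V|$ steps we have the required solution.
\end{proof}

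Our two routines both list candidate column sets $B$. For a given $B$, the profit is additive over rows, so it is maximized by
\[
A(B)=\{u\in U: e(\{u\},B)-\lambda z(\{u\},B)>w_u\}.
\]
Each routine returns a profitable cell $(A(B),B)$ if there is one. It therefore succeeds as soon as some candidate $B$ is profitable with some row set.

For the analysis, fix an optimal solution $\cC^*$ whose cells have nonempty sides, and put $D=m+z(\cC^*)$. Then
\begin{equation}\label{eq:opt}
e(\cC^*)=\mu^*D,\qquad\area(\cC^*)\le D,\qquad\sum_{(A,B)\in\cC^*}\deg(A)\le m\le D .
\end{equation}

\subsection{Separation by Pivoting}

Algorithm~\ref{alg:pivot} tries the cheapest neighbors of each row, for a total of $m$ candidates. Growing a dense subgraph from one neighborhood is a familiar step for Densest $k$-Subgraph~\cite{FKP}. What is needed here is an analysis that handles arbitrary prices and degrees with only a constant loss.

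\begin{algorithm}[hbt]
\caption{Separation by pivoting}\label{alg:pivot}
\begin{algorithmic}[1]
\Procedure{Pivot}{$\lambda,w$}
\ForAll{$u\in U$}
\State sort $N(u)$ by nondecreasing price
\ForAll{nonempty prefixes $B$ of the sorted list}
\State \textbf{if} $g(A(B),B)>0$ \textbf{then return} $(A(B),B)$
\EndFor
\EndFor
\State \textbf{fail}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pivot}
If $\lambda<\frac49(\mu^*)^2$, then Algorithm~\ref{alg:pivot} succeeds for every price vector.
\end{lemma}

\begin{proof}
Fix $(A,B)\in\cC^*$ and let $a=|A|$. For $v\in V$, put $d_v=|N(v)\cap A|$ and $c_v=\lambda a+w_v$. Choose $u\in A$ and $\theta\in(0,1]$ uniformly and independently, and set
\[
B'=\{v\in N(u):c_v\le\lambda a/\theta\}.
\]
This set is empty or is a candidate. Since $c_v\ge\lambda a$, we have
\[
\Pr[v\in B']=\frac{d_v}{a}\cdot\frac{\lambda a}{c_v}=\frac{\lambda d_v}{c_v}.
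\]
Also $g(A,B')\ge\sum_{v\in B'}(d_v-c_v)-w(A)$, because the number of zeros is at most the area. Hence
\[
\E\,g(A,B')\ge\sum_{v\in V}\frac{\lambda d_v^2}{c_v}-\lambda\deg(A)-w(A).
\]
Drop the terms with $v\notin B$, and use $\lambda d_v^2/c_v\ge2\sqrt\lambda\,d_v-c_v$ for the others. We obtain
\[
\E\,g(A,B')\ge2\sqrt\lambda\,e(A,B)-\lambda|A||B|-\lambda\deg(A)-w(A\cup B).
\]
By~\eqref{eq:opt} and the bound on the total price, the right-hand sides sum over $\cC^*$ to at least $(2\sqrt\lambda\,\mu^*-3\lambda)D>0$. Thus some $(A,B')$ has positive profit, which forces $B'\ne\emptyset$.
\end{proof}

\begin{theorem}\label{thm:square}
There is a deterministic polynomial-time algorithm for the MCFP whose solution has efficacy at least
\[
\max\left\{\frac{(\mu^*)^2}{5},\ \frac1{\sqrt M}\right\}\ \ge\ \frac{\mu^*}{\sqrt5\,M^{1/4}} .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:round} with Algorithm~\ref{alg:pivot} for $\lambda=0.9,\,0.9^2,\dots$, until a solution is produced. By Lemma~\ref{lem:pivot}, this happens for some $\lambda\ge0.9\cdot\frac49(\mu^*)^2=\frac25(\mu^*)^2$. Since $\mu^*\ge M^{-1/2}$, there are $O(\log 2M)$ trials. The efficacy obtained is at least $\lambda/2$. Return the better of this solution and that of Lemma~\ref{lem:trivial}. The displayed inequality compares the maximum of two numbers with their geometric mean.
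\end{proof}

\subsection{Separation by Sampling}

The second routine replaces the pivot by a tuple of rows, following the exhaustive sampling method of Arora et al.~\cite{AKK}. Our matrices can be sparse, so the error in a column has to be proportional to its number of ones.

Let $0<\eps<1$, $\gamma=\eps/8$ and $t=\lceil6\gamma^{-2}\lambda^{-1}\ln(2/(\gamma\lambda))\rceil$. For each $a\in\{1,\dots,M\}$ and each $(u_1,\dots,u_t)\in U^t$, the routine tries the candidate
\begin{equation}\label{eq:cand}
B'=\{v\in V:X_v\ge(1+\gamma)\theta_vt\},\qquad X_v=|\{i:u_iv\in E\}|,\qquad\theta_v=\frac{\lambda+w_v/a}{1+\lambda}.
\end{equation}

\begin{lemma}\label{lem:sample}
If $\lambda\le(1-\eps)\mu^*$, then this routine succeeds for every price vector.
\end{lemma}

\begin{proof}
Fix $(A,B)\in\cC^*$, take $a=|A|$, and draw $u_1,\dots,u_t$ uniformly and independently from $A$. Put $x_v=|N(v)\cap A|/a$ and $\pi_v=\Pr[v\in B']$. Then $X_v$ is binomial with parameters $t$ and $x_v$, and
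\begin{equation}\label{eq:gain}
\E\,g(A,B')=(1+\lambda)a\sum_{v\in V}\pi_v(x_v-\theta_v)-w(A).
\end{equation}
Let $\xi=\exp(-\gamma^2\lambda t/6)\le\gamma\lambda/2$, and note that $\theta_v\ge\lambda/2$. We claim that
\begin{equation}\label{eq:column}
\pi_v(x_v-\theta_v)\ge\max\{0,(1-3\gamma)x_v-\theta_v\}-\xi x_v .
\end{equation}
We omit the subscript $v$ and consider three cases. In the first two the maximum is zero.

\medskip\noindent{\bf Case 1:} $x<\theta$. Apply Markov's inequality to $(1+\gamma)^X-1$. By convexity, its mean is at most $\exp(\gamma tx)-1\le(x/\theta)(\exp(\gamma t\theta)-1)$. Since $(1+\gamma)\ln(1+\gamma)\ge\gamma+\gamma^2/3$,
\[
\pi\le\frac x\theta\cdot\frac{\exp(\gamma t\theta)-1}{\exp((\gamma+\gamma^2/3)t\theta)-1}\le\frac x\theta\exp(-\gamma^2t\theta/3)\le\frac x\theta\,\xi .
\]
So $\pi(x-\theta)\ge-\pi\theta\ge-\xi x$.

\medskip\noindent{\bf Case 2:} $\theta\le x<(1+3\gamma)\theta$. The left-hand side of~\eqref{eq:column} is nonnegative.

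\medskip\noindent{\bf Case 3:} $x\ge(1+3\gamma)\theta$. Now $(1+\gamma)\theta\le(1-\gamma)x$, and~\eqref{eq:chernoff} gives $1-\pi\le\exp(-\gamma^2tx/2)\le\xi\le\gamma$. So $\pi(x-\theta)$ is nonnegative and at least $(1-\gamma)x-\theta$.

\medskip
Substitute~\eqref{eq:column} into~\eqref{eq:gain}, using the second term of the maximum for $v\in B$ and the first otherwise. This gives
\[
\E\,g(A,B')\ge g(A,B)-6\gamma\,e(A,B)-\gamma\lambda\deg(A).
\]
By~\eqref{eq:opt}, the sum over $\cC^*$ is at least $(\mu^*-\lambda-7\gamma\mu^*)D\ge\gamma\mu^*D>0$. Hence some candidate is profitable.
\end{proof}

\begin{theorem}\label{thm:two}
For every rational $\eps\in(0,1)$, a solution of efficacy at least
\[
(1-\eps)\,\frac{\mu^*}{2-\mu^*}
\]
can be found deterministically in time $M^{O(\log(2/(\eps\mu^*))/(\eps^2\mu^*))}\,|V|^{O(1)}$, without knowing $\mu^*$. For fixed $\eps$, this time is polynomial when $\mu^*$ is bounded below by a positive constant, and it is always at most $2^{O(\sqrt M\log^2M)}|V|^{O(1)}$.
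\end{theorem}

\begin{proof}
The case $M=1$ is trivial. Put $\eps'=\eps/4$. Apply Lemma~\ref{lem:round} with the routine~\eqref{eq:cand} for accuracy $\eps'$, trying $\lambda=(1-\eps')^j$ for $j=1,2,\dots$. By Lemma~\ref{lem:sample}, a solution is produced for some $\lambda\ge(1-\eps')^2\mu^*\ge(1-2\eps')\mu^*$. Its efficacy is at least
\[
\frac{\lambda}{2-\lambda}\ge\frac{1-2\eps'}{1+2\eps'}\cdot\frac{\mu^*}{2-\mu^*}\ge(1-\eps)\frac{\mu^*}{2-\mu^*}.
\]
Each call examines $M^{t+1}$ candidates, which gives the running time. The last bound follows from $\mu^*\ge M^{-1/2}$.
\end{proof}

\subsection{Minimum Cell Sizes}\label{sec:size}

Some authors require the cells to cover all rows and columns and to have size at least $1\times1$, or at least $2\times2$~\cite{GR,Pinheiro}. Either requirement changes the optimum by at most a constant factor.

\begin{lemma}\label{lem:size}
Suppose that $M\ge2$ and that no row or column is zero. Any solution $\cC$ can be converted in polynomial time into a partition of $U\cup V$ into cells of size at least $2\times2$, with efficacy at least $\mu(\cC)/18$.
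\end{lemma}

\begin{proof}
If $M\le16$, use the single cell $(U,V)$, whose efficacy is at least $1/M$. Otherwise remove the four rows and the four columns with the fewest ones inside cells. At least half of $e(\cC)$ remains. Arrange the removed vertices into two $2\times2$ cells $R_1$ and $R_2$, and dissolve all cells with an empty side.

Merge the cells with exactly one row in pairs. Then merge the remaining cells with exactly one column in pairs. These merges at most double the area. Add to $R_1$ the unpaired one-row cell, if any, and all unassigned columns. Add to $R_2$ the unpaired one-column cell, if any, and all unassigned rows.

Now $R_1$ has at most three rows and $R_2$ has at most three columns, so their total area is at most $3|V|+3|U|\le6m$. By~\eqref{eq:basic}, the new denominator is at most $7m+2\area(\cC)\le9(m+z(\cC))$.
\end{proof}

Consequently, on matrices without zero rows or columns, Theorems~\ref{thm:square}, \ref{thm:planted} and~\ref{thm:dks} also hold for both restricted versions, with different constants.

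\section{Lower Bounds for the MCFP}\label{sec:hard}

\subsection{Optimality of the Exponents}

In the \emph{planted partition model}, $n$ vertices are divided at random into hidden communities of size $k$. Two vertices are joined with probability $p$ if they share a community and with probability $q$ otherwise, independently over pairs. For a fixed $\delta\in(0,1/100)$ we use the parameters
\begin{equation}\label{eq:param}
n^{1/2+\delta}\le k\le2n^{1/2+\delta},\quad k\mid n,\qquad p=n^{-1/4},\qquad q=n^{-1/2+3\delta}.
\end{equation}

\begin{hypothesis}
For every fixed $\delta\in(0,1/100)$, no randomized polynomial-time algorithm recovers all the communities exactly with probability $1-o(1)$ for the parameters~\eqref{eq:param}.
\end{hypothesis}

Here the signal-to-noise ratio $(p-q)^2k^2/(pk+q(n-k))$ is $\Theta(n^{-\delta})$, polynomially below the Kesten--Stigum threshold~$1$. Decelle et al.~\cite{DKMZ} conjectured that efficient recovery is impossible below this threshold for a fixed number of communities. Chen and Xu~\cite{CX} made the corresponding conjecture for exact recovery of a growing number. Chin et al.~\cite{CMSW} showed that the threshold can be crossed when there are polynomially more than $\sqrt n$ communities. With at most $n^{1/2-\delta}$ communities, as in~\eqref{eq:param}, they proved that polynomials of degree $n^{\Omega(1)}$ fail even at weak recovery~\cite[Theorem~1.3]{CMSW}. (Their model assigns the community labels independently.) The hypothesis remains unproved.

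A solution of slightly nontrivial efficacy may involve few communities, and may mix many of them in one cell. The reduction below extracts one whole community from such a solution and then repeats.

\begin{theorem}\label{thm:planted}
Assume the Planted Partition Hypothesis, and let $c,\eps>0$. No polynomial-time algorithm for the MCFP guarantees efficacy $c\mu^*/M^{1/4-\eps}$, and none guarantees efficacy $c(\mu^*)^{2-\eps}$. This also holds for randomized algorithms with constant success probability.
\end{theorem}

\begin{proof}
Suppose that an algorithm $\mathcal A$ has one of these guarantees. We may assume that $\eps\le1/4$ and, by repetition, that each call fails with probability at most $n^{-2}$. Put $\delta=\eps/50$. Let $\Gamma$ be drawn from the model~\eqref{eq:param} with $n$ large, and condition on its communities $C_1,C_2,\dots$.

Color each edge of $\Gamma$ independently and uniformly with one of three colors, obtaining graphs $\Gamma_1,\Gamma_2,\Gamma_3$. Call a pair \emph{free} for $\Gamma_i$ if it is not an edge of an earlier color. Given the earlier graphs, the free pairs are edges of $\Gamma_i$ independently. The probability lies in $[p/3,p]$ within a community and is at most $q$ otherwise. Also draw an independent random graph $F$ on $n$ vertices with edge probability $q$.

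With probability $1-o(1)$ the following properties hold. Here $e_{\Gamma_1}(A,B)$ counts ordered adjacent pairs.
\begin{enumerate}
\item[(a)] Within its own community, each vertex has at least $pk/4$ neighbors in $\Gamma_1$ and at most $2pk$ neighbors in $\Gamma_1\cup\Gamma_2$. All degrees in $\Gamma_1$ and $F$ are at most $2qn$, and those in $F$ are at least $qn/2$.
\item[(b)] For all vertex sets $A$ and $B$,
\[
e_{\Gamma_1}(A,B)\le12p\sum_i|A\cap C_i||B\cap C_i|+12q|A||B|+6(|A|+|B|)\log_2n .
\]
The same bound holds for $F$ without the first term.
\end{enumerate}
Property (a) is binomial concentration. For (b), the number of edges with one end in $A$ and the other in $B$ has mean at most $\nu=p\sum_i|A\cap C_i||B\cap C_i|+q|A||B|$. Apply~\eqref{eq:chernoff} with $x=6\nu+3(|A|+|B|)\log_2n$ and take a union bound over nonempty $A,B$. Each edge gives at most two ordered pairs.

Let $X$ be the union of the communities not yet recovered. The next three steps recover one of them.

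\medskip\noindent{\bf Step 1: calling the approximation algorithm.}
Form a block diagonal matrix from $\lfloor n/|X|\rfloor$ copies of the adjacency matrix of $\Gamma_1[X]$ and one copy of the adjacency matrix of $F$. It is square with at most $2n$ rows, and $qn^2/2\le m\le4qn^2$. The copies of the communities give cells with at least $npk/8$ ones in total and area at most $nk\le qn^2$. Hence
\[
\mu^*\ge\frac{pk}{40qn}\ge\frac{n^{-1/4-2\delta}}{40}.
\]
Since $\eps=50\delta$, either guarantee implies that $\mathcal A$ returns a solution $\cC$ of efficacy at least $n^{-1/2+7\delta}=n^{4\delta}q$. By~\eqref{eq:basic} and $qm\ge4n$,
\[
e(\cC)\ge\tfrac12n^{4\delta}\bigl(4n+q\area(\cC)\bigr).
\]
Split every cell along the diagonal blocks. This preserves $e(\cC)$ and does not increase the area. There are at most $4n$ rows and columns in all, so we can find a piece with nonempty sides such that
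\[
e(A,B)\ge\tfrac12n^{4\delta}\bigl(|A|+|B|+q|A||B|\bigr).
\]
By (b), this piece does not lie in the block of $F$. We may thus regard $A$ and $B$ as subsets of $X$, and (b) gives $p\sum_i|A\cap C_i||B\cap C_i|\ge n^{3\delta}|A|(1+q|B|)$. Let $C$ be the community with the largest intersection with $B$, with ties broken by smallest vertex. Then $C\subseteq X$ and
\begin{equation}\label{eq:hint}
p|B\cap C|\ge n^{3\delta}(1+q|B|).
\end{equation}
At this point we know $B$ but not $C$.

\medskip\noindent{\bf Step 2: finding a small superset of $C$.}
Let $\tau=n^\delta(1+q|B|)$, and let $S$ be the set of vertices of $X$ that have at least $\tau$ neighbors in $B$ in the graph $\Gamma_2$.

By~\eqref{eq:hint}, $|B\cap C|\ge n^{1/4+3\delta}$, whereas $pk\le2n^{1/4+\delta}$. So each vertex of $C$ forms free pairs with at least half of $B\cap C$, and its expected count is at least $n^{2\delta}\tau/6$. On the other hand, if a community $C_i$ has $p|B\cap C_i|\le\tau/12$, then its vertices have expected count at most $\tau/12+q|B|\le\tau/6$. The number of communities with $p|B\cap C_i|>\tau/12$ is at most $12p|B|/\tau\le p/q$. By~\eqref{eq:chernoff}, except with probability $n\exp(-\Omega(n^\delta))$,
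\[
C\subseteq S\qquad\text{and}\qquad|S|\le kp/q .
\]

\noindent{\bf Step 3: isolating $C$.}
Link two vertices of $S$ if, in the graph $\Gamma_3$, they have at least $p^2k/20$ common neighbors in $S$. Note that $p^2k\ge n^\delta$.

For two vertices of a community contained in $S$, the expected count is at least $(k-2-4pk)p^2/9\ge p^2k/10$. For two vertices of different communities, it is at most $2kpq+q^2|S|\le3kpq=o(1)$. Each count is a sum of independent indicators. Therefore, except with probability $n^2\exp(-\Omega(n^\delta))$, the components with exactly $k$ vertices in the graph of links are precisely the communities contained in $S$. Select the one with the largest intersection with $B$, with ties broken as before. This is $C$.

\medskip
We replace $X$ by $X\setminus C$ and repeat. It remains to justify using the same graphs $\Gamma_2$ and $\Gamma_3$ in every round. Consider the ideal process that performs only Step~1 and is then told $C$. Its sequence of triples $(X,B,C)$ depends only on the communities, $\Gamma_1$, $F$ and the coins of $\mathcal A$. Conditioned on these, the estimate of Step~2 applies to every triple in the sequence. Conditioned also on $\Gamma_2$, the sets $S$ are fixed and the estimate of Step~3 applies. Each step uses (a) only for the graphs already exposed.

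There are at most $n$ rounds, so with probability $1-o(1)$ no call and no estimate fails. In that event the actual process coincides with the ideal one, by induction. It recovers every community, contrary to the hypothesis.
\end{proof}

\subsection{Optimality of the Factor 2}

Our next instances are unions of large, almost disjoint bicliques. We begin with an elementary fact that is also used in Section~\ref{sec:dks}.

\begin{lemma}\label{lem:private}
Let $0<\eps\le1/2$, $0<\eta\le1\le K$ and $T\ge3K/(\eps\eta^2)$. Consider sets of size $s$, any two of which share at most $s/T$ elements, and let $|A|\le Ks$. Say that one of the sets $S$ is \emph{heavy} if $|S\cap A|\ge\eta s$. Then for each heavy $S$, at least $(1-\eps)|S\cap A|$ elements of $S\cap A$ belong to no other heavy set.
\end{lemma}

\begin{proof}
Take any $h\le3K/\eta$ heavy sets. Each such $S$ shares at most $hs/T\le\eps\eta s\le\eps|S\cap A|$ elements with the others. The unshared parts of $A$ are disjoint, so $h\eta s/2\le Ks$, that is, $h\le2K/\eta$. The interval $(2K/\eta,3K/\eta]$ contains an integer. Hence there are at most $2K/\eta$ heavy sets in all, and the first estimate applies to the entire collection.
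\end{proof}

The first half of the next proof is Feige's construction for maximum coverage~\cite{Feige}. Feige et al.~\cite{FLT} used its bound for subfamilies of all sizes at once, as we shall. The second half makes the intersections small without increasing the frequencies.

We start from Label Cover. An instance is a biregular bipartite multigraph with a map $\pi_f:\Sigma\to\Sigma'$ on each edge $f$. Left vertices receive labels from $\Sigma$ and right vertices from $\Sigma'$. An edge is satisfied if $\pi_f$ sends its left label to its right label. For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a $\delta$ fraction of the edges can be satisfied~\cite{ALMSS,Raz,Feige}.

\begin{lemma}\label{lem:cover}
For every $\eps>0$ there is an $r$ such that the following problem is NP-hard for every fixed integer $T\ge1$. The input is an indexed family of $s$-element subsets of an $n$-element set. Each element lies in at most $r$ of the sets, and any two sets share at most $s/T$ elements. One must distinguish between two cases.
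\begin{itemize}
\item Yes: some subfamily partitions the ground set.
\item No: every subfamily $\cJ$ covers at most $\bigl(1-\exp(-s|\cJ|/n)+\eps\bigr)n$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $k\ge2$ such that $(1-1/k)^{kt}\ge\exp(-t)-\eps/3$ for all $t\ge0$. Choose an integer $\Lambda\ge1$ with $(1-1/k)^\Lambda\le\eps/3$. Take a Label Cover instance with $\delta=\eps/(3k^2\Lambda^2)$ and left side $I$, and put $r=k|\Sigma|$. We first ignore the condition on intersections.

The elements are the tuples $(f_1,\dots,f_k,y)$, where the $f_i$ are edges, possibly repeated, with a common right endpoint, and $y:\Sigma'\to\{1,\dots,k\}$. Let $v_i$ be the left endpoint of $f_i$. For $i\le k$, $v\in I$ and $\sigma\in\Sigma$, the set $S_{i,v,\sigma}$ consists of the elements with $v_i=v$ and $y(\pi_{f_i}(\sigma))=i$. By biregularity, each set has size $s=n/(k|I|)$. Each element lies in at most $r$ sets. If a labeling with left labels $\sigma_v$ satisfies all edges, then the sets $S_{i,v,\sigma_v}$ form a partition: an element whose right endpoint has label $b$ lies only in the set with $i=y(b)$ and $v=v_i$.

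Now suppose that at most a $\delta$ fraction of the edges can be satisfied. Given $\cJ$, let $L_{i,v}$ be the set of labels $\sigma$ for which $S_{i,v,\sigma}$ is chosen, and put $t=s|\cJ|/n$. For a random tuple of edges, $\ell=\sum_i|L_{i,v_i}|$ has mean $kt$. Say that indices $i\ne i'$ \emph{collide} if $\ell\le\Lambda$ and the sets $\pi_{f_i}(L_{i,v_i})$ and $\pi_{f_{i'}}(L_{i',v_{i'}})$ intersect.

Fix $i\ne i'$. Label each left vertex $v$ by a random member of $L_{i,v}$. Label each right vertex by choosing a random incident edge, with left endpoint $v'$, and projecting a random member of $L_{i',v'}$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\Lambda^{-2}$ times the probability that $i$ and $i'$ collide. Hence some pair collides with probability at most $k^2\Lambda^2\delta=\eps/3$.

If $\ell\le\Lambda$ and no pair collides, a random $y$ gives an uncovered element with probability at least $(1-1/k)^\ell$. If $\ell>\Lambda$, then $(1-1/k)^\ell\le\eps/3$. By convexity, the uncovered fraction is at least
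\[
\E(1-1/k)^\ell-2\eps/3\ge(1-1/k)^{kt}-2\eps/3\ge\exp(-t)-\eps .
\]

It remains to reduce the intersections. Denote the sets by $S_j$. At each element $x$, assign distinct slots in $\{1,\dots,r\}$ to the sets containing $x$. The new elements are the pairs $(x,b)$ with $b\in\{1,\dots,T\}^r$. Replace $S_j$ by $T$ sets, of which the $c$-th consists of the pairs with $x\in S_j$ and with $b$ equal to $c$ in the slot of $S_j$ at $x$. The new sets have size $sT^{r-1}$, their pairwise intersections have size at most $sT^{r-2}$, and frequencies are unchanged. Taking all replacements of the sets in a partition gives a partition.

Finally, suppose that a new subfamily contains a fraction $p_j$ of the replacements of $S_j$. For a random $b$, it covers $(x,b)$ with probability $1-\prod_{j:\,x\in S_j}(1-p_j)$. This is also the probability that $x$ is covered when each $S_j$ is chosen independently with probability $p_j$. In the No case, concavity bounds the covered fraction by $1-\exp(-s\sum_jp_j/n)+\eps$. This is the required bound, because $sT^{r-1}\cdot T\sum_jp_j/(nT^r)=s\sum_jp_j/n$.
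\end{proof}

\begin{theorem}\label{thm:np}
For every $\alpha<2$ there is a $\mu_0>0$ such that it is NP-hard to approximate the MCFP within ratio $\alpha$ on instances with $\mu^*\ge\mu_0$.
\end{theorem}

\begin{proof}
Let $\eps>0$ be small and take $r$ from Lemma~\ref{lem:cover}. Put $\eta=\eps/r$, $K=2r^2/\eps$ and $T=\lceil3K/(\eps\eta^2)\rceil$. Given a family $(S_j)$ as in that lemma, index both rows and columns by the ground set. Place a one at $(x,x')$ if some $S_j$ contains both $x$ and $x'$. Each row and column has at most $rs$ ones, so $m\le rsn$. The number of sets is at most $rn/s$.

In the Yes case, the partition gives cells with $ns$ ones and no zeros. Thus $\mu^*\ge ns/m\ge1/r$.

In the No case, we show that $\mu^*\le(1/2+O(\eps))\,ns/m$, with an absolute implied constant. It suffices to consider a solution $\cC$ with $\mu(\cC)\ge ns/(2m)\ge1/(2r)$. By~\eqref{eq:basic}, $\area(\cC)\le2r\,e(\cC)$. A cell with a side larger than $Ks$ satisfies
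\[
e(A,B)\le rs\min\{|A|,|B|\}\le(r/K)|A||B| .
\]
So such cells together contain at most $\eps\,e(\cC)$ ones.

For each remaining cell $C=(A,B)$, put $a_{jC}=|S_j\cap A|/s$ and $b_{jC}=|S_j\cap B|/s$. Then $e(C)\le s^2\sum_ja_{jC}b_{jC}$. Call a pair $(j,C)$ \emph{major} if both numbers are at least $\eta$. Every other pair has $a_{jC}b_{jC}\le\eta(a_{jC}+b_{jC})$, so the other pairs contribute at most $2\eta s^2\cdot rn/s=2\eps ns$ in total. Define
\[
a_j=(1-\eps)\sum_{C:\,(j,C)\text{ major}}a_{jC},\qquad b_j=(1-\eps)\sum_{C:\,(j,C)\text{ major}}b_{jC}.
\]
We have shown that
\begin{equation}\label{eq:split}
(1-\eps)\,e(\cC)\le2\eps ns+(1-\eps)^{-2}s^2\sum_ja_jb_j .
\end{equation}

Apply Lemma~\ref{lem:private} to the row set of each remaining cell. Since these row sets are disjoint, there are pairwise disjoint subsets of the sets $S_j$ with sizes at least $sa_j$. Hence every subfamily $\cJ$ covers at least $s\sum_{j\in\cJ}a_j$ elements.

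Let $\varphi:[0,\infty)\to[0,1]$ be the step function that takes the values $a_j$ in nonincreasing order, on intervals of length $s/n$, and is zero afterwards. The No condition gives $\int_0^t\varphi\le1-\exp(-t)+\eps$ at every step boundary $t$. For $y\in(0,1)$, the set $\{\varphi>y\}$ is an initial interval ending at such a boundary. Integrating over $y$ yields
\[
\int\varphi^2\le\int\varphi(t)\exp(-t)\,dt+\eps\le\frac12\int\varphi^2+\frac14+\eps .
\]
Therefore $\sum_ja_j^2\le(1/2+2\eps)n/s$. The same holds for the $b_j$. By the Cauchy--Schwarz inequality and~\eqref{eq:split}, $e(\cC)\le(1/2+O(\eps))ns$. The claim follows from $\mu(\cC)\le e(\cC)/m$.

For small enough $\eps$, an algorithm with ratio $\alpha$ on instances with $\mu^*\ge\mu_0=1/r$ thus distinguishes the two cases.
\end{proof}

\subsection{Relationship with Densest $k$-Subgraph}\label{sec:dks}

Theorem~\ref{thm:planted} rests on an average-case hypothesis. We now obtain an unbounded gap from a worst-case problem. Efficacy measures the whole matrix, so a single dense subgraph has little effect on it. We therefore overlay many copies of the input graph in such a way that one clique yields cells covering a constant fraction of the rows. We then thin the matrix until $m$ is comparable to the area of these cells.

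\begin{theorem}\label{thm:dks}
Suppose that the MCFP has a polynomial-time algorithm with a nondecreasing ratio $\alpha(M)$. Let $\Gamma$ be a graph on $n$ vertices, let $2\le k\le n$, and let $\delta\ge n^{-2}$ satisfy $\alpha(n^{31})\sqrt\delta\le10^{-6}$. Then the following cases can be distinguished in polynomial time.
\begin{itemize}
\item Yes: $\Gamma$ has a clique on $k$ vertices.
\item No: any $k$ vertices of $\Gamma$ span at most $\delta\binom k2$ edges.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Put $\sigma=\sqrt\delta\ge1/n$ and $R=\lceil n/(2k)\rceil\le n$. Let $Q$ be a power of two with $6n^9\le Q<12n^9$. Let $\Gamma'$ be a graph on the field $\mathbb F_Q$ consisting of $\lfloor Q/n\rfloor$ disjoint copies of $\Gamma$ and isolated vertices.

Choose distinct $\beta_1,\dots,\beta_R\in\mathbb F_Q$, and define $\ell_j(x)=x_1+\beta_jx_2$ for $x\in\mathbb F_Q^2$. Let $H_0$ be the symmetric binary matrix on $\mathbb F_Q^2$ that has a one at $(x,y)$ if $\ell_j(x)$ and $\ell_j(y)$ are adjacent in $\Gamma'$ for some $j$. Its row sums are at most $n^2Q$. Let $m_0$ be its number of ones.

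Let $h$ be the least power of two with $h\ge\max\{2,m_0/(kQ^3)\}$, so that $h\le n^2$. Let $Z=h^d$ be the least power of $h$ with $Z\ge n^{10}$. Let $W$ be the binary matrix on $\mathbb F_h^d$ that has a one where the inner product is zero, and let $J$ be the all-ones matrix of the same order. Our instance is the Kronecker product $H=H_0\otimes W$. Its order is $M=Q^2Z\le n^{31}$. Put $s=QZ$.

We compare $H$ with $H_1=H_0\otimes J$, and write $e_1$ for counts of ones in $H_1$. Expanding in the additive characters of $\mathbb F_h$ expresses $W-J/h$ as $1/h$ times a sum of $h-1$ Hadamard matrices. Its spectral norm is thus at most $\sqrt Z$. Hence $\|H-H_1/h\|\le n^2Q\sqrt Z\le s/(nh)$, and every cell satisfies
\begin{equation}\label{eq:mix}
\left|e(A,B)-\frac{e_1(A,B)}h\right|\le\frac{s(|A|+|B|)}{nh}.
\end{equation}
For $j\le R$ and $v\in\mathbb F_Q$, define the \emph{fiber} $\Phi_{j,v}=\ell_j^{-1}(v)\times\mathbb F_h^d$. Each fiber has $s$ elements. Fibers with the same $j$ are disjoint, and two fibers with different $j$ share $s/Q$ elements.

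\medskip\noindent{\bf Yes case.}
Let $Y\subseteq\mathbb F_Q$ be the union of the copies of a $k$-clique, so $|Y|\le kQ/n$. From each $\Phi_{j,v}$ with $v\in Y$, remove the elements that lie in some $\Phi_{j',v'}$ with $j'\ne j$ and $v'\in Y$. At most $(R-1)|Y|s/Q\le s/2$ elements are removed.

For each $j$ and each copy of the clique, use the union of its $k$ trimmed fibers as both sides of a cell. These cells form a solution $\cC$ with $\area(\cC)\le ksM$. There are $R\lfloor Q/n\rfloor\ge Q/(4k)$ of them, and each contains at least $k(k-1)s^2/4\ge k^2s^2/8$ ones of $H_1$. Thus $e_1(\cC)\ge ksM/32$.

In particular, $m_0\ge kQ^3/32$. If this inequality fails, we answer No at once. Otherwise $m_0/(hkQ^3)\in[1/64,1]$, and~\eqref{eq:mix} applied to the whole matrix gives, in both cases,
\begin{equation}\label{eq:m}
ksM/65\le m\le2ksM .
\end{equation}
In the Yes case,~\eqref{eq:mix} also gives $e(\cC)\ge ksM/(33h)$. Therefore $\mu^*\ge1/(99h)$.

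\medskip\noindent{\bf No case.}
Let $X$ and $Y$ be vertex sets of $\Gamma$. Cut them into pieces of size at most $\lfloor k/2\rfloor$, noting that $\lfloor k/2\rfloor\ge k/3$. Any two pieces span at most $\delta k^2$ ordered adjacent pairs, so $e_\Gamma(X,Y)\le9\delta(|X|+k)(|Y|+k)$. Taking the geometric mean with the bound $|X||Y|$ gives
\[
e_\Gamma(X,Y)\le3\sigma\sqrt{|X|(|Y|+k)\cdot|Y|(|X|+k)}\le3\sigma\bigl(|X||Y|+k|X|+k|Y|\bigr).
\]
Summing over copies shows that the last bound holds in $\Gamma'$. By independent rounding, it extends to vectors $a,b$ with entries in $[0,1]$. Writing $\Gamma'$ also for the adjacency matrix and $|a|$ for the sum of the entries of $a$, we get
\begin{equation}\label{eq:frac}
a^{\mathsf T}\Gamma'b\le3\sigma\bigl(|a||b|+k|a|+k|b|\bigr).
\end{equation}

Consider a cell $(A,B)$. Rows and columns of $H_1$ have at most $n^2s$ ones. So if one side is larger than $n^3s$, then $e_1(A,B)\le|A||B|/n\le\sigma|A||B|$.

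Otherwise, put $a_j(v)=|A\cap\Phi_{j,v}|/s$ and $b_j(v)=|B\cap\Phi_{j,v}|/s$. Then $e_1(A,B)\le s^2\sum_ja_j^{\mathsf T}\Gamma'b_j$. Obtain $\hat a_j$ and $\hat b_j$ by replacing the entries below $n^{-3}$ with zero. Since $\Gamma'$ has degrees at most $n$, the discarded terms contribute at most $n^{-3}\cdot nRs(|A|+|B|)\le s(|A|+|B|)/n$. Lemma~\ref{lem:private}, with $\eps=1/2$, $\eta=n^{-3}$, $K=n^3$ and $T=Q$, gives
\[
\sum_j|\hat a_j|\le2|A|/s,\qquad\sum_j|\hat b_j|\le2|B|/s .
\]
By~\eqref{eq:frac}, the remaining terms contribute at most $12\sigma|A||B|+6\sigma ks(|A|+|B|)$.

Together with~\eqref{eq:mix}, these estimates show that every cell satisfies
\[
e(A,B)\le\frac{12\sigma}h\bigl(|A||B|+ks(|A|+|B|)\bigr).
\]
By~\eqref{eq:m}, every solution therefore has $e(\cC)\le(12\sigma/h)(\area(\cC)+130m)$. By~\eqref{eq:basic}, $\mu^*\le1600\sigma/h$.

\medskip
In the Yes case the approximation algorithm returns efficacy at least $1/(99h\,\alpha(n^{31}))>1600\sigma/h$. So it distinguishes the two cases.
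\end{proof}

The Almost-Exponential Time Hypothesis states that for no $\gamma>0$ can 3SAT on $n$ variables be solved in time $O(2^{n^{1-\gamma}})$. Under it, Manurangsi~\cite[Theorem~1]{Manurangsi} proves that the two cases of Theorem~\ref{thm:dks} cannot be distinguished in polynomial time when $\delta=2^{-(\log n)^{1-\eps}}$, for any fixed $\eps\in(0,1)$. Applying this with $\eps/2$ in place of $\eps$ gives the following.

\begin{corollary}\label{cor:aeth}
Under the Almost-Exponential Time Hypothesis, for no $\eps\in(0,1)$ does the MCFP have a polynomial-time algorithm with ratio $2^{(\log M)^{1-\eps}}$. In particular, it has no constant-factor approximation.
\end{corollary}

\section{Conclusions}\label{sec:concl}

The BGEP and the MCFP have the same solutions, but their approximability differs sharply. Our results on the MCFP are:
\begin{itemize}
\item a polynomial-time guarantee of $(\mu^*)^2/5$ and a ratio of $\sqrt5\,M^{1/4}$, with both exponents optimal under the Planted Partition Hypothesis;
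\item a polynomial-time ratio of $2+\eps$ for every fixed lower bound on $\mu^*$, where no constant below $2$ works for all such bounds unless $\mathrm P=\mathrm{NP}$;
\item a ratio of $2+\eps$ on all instances in time $2^{O(\sqrt M\log^2M)}|V|^{O(1)}$;
\item a deterministic reduction showing that the MCFP inherits large gaps from Densest $k$-Subgraph.
\end{itemize}

Two theoretical questions remain open. The first is whether a polynomial lower bound on the ratio follows from a worst-case assumption. The second is the best guarantee at each fixed value of $\mu^*$, since Theorem~\ref{thm:np} matches the bound $\mu^*/(2-\mu^*)$ only as $\mu^*$ tends to zero. We have not tested the algorithms computationally. Algorithm~\ref{alg:pivot} examines only $m$ candidates, so it is a natural pricing rule to try within column generation for~\eqref{eq:lp}.

\begin{thebibliography}{99}

\bibitem{AALZ} N. Ailon, N. Avigdor-Elgrabli, E. Liberty, A. van Zuylen, Improved approximation algorithms for bipartite correlation clustering, SIAM J. Comput. 41 (2012).

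\bibitem{AKK} S. Arora, D. Karger, M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, J. Comput. Syst. Sci. 58 (1999).

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998).

\bibitem{BBB} M. V. Batsyn, E. K. Batsyna, I. S. Bychkov, On NP-completeness of the cell formation problem, arXiv:1901.02778 (2019).

\bibitem{BB} I. Bychkov, M. Batsyn, An efficient exact model for the cell formation problem with a variable number of production cells, arXiv:1701.02472 (2017).

\bibitem{Cao} N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl, Understanding the cluster linear program for correlation clustering, STOC 2024.

\bibitem{CV} R. Carr, S. Vempala, Randomized metarounding, Random Struct. Algorithms 20 (2002).

\bibitem{CMSY} S. Chawla, K. Makarychev, T. Schramm, G. Yaroslavtsev, Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs, STOC 2015.

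\bibitem{CX} Y. Chen, J. Xu, Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices, J. Mach. Learn. Res. 17 (2016); arXiv:1402.1267.

\bibitem{CMSW} B. Chin, E. Mossel, Y. Sohn, A. S. Wein, Stochastic block models with many communities and the Kesten--Stigum bound, COLT 2025; arXiv:2503.03047.

\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore, L. Zdeborov\'a, Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications, Phys. Rev. E 84 (2011).

\bibitem{Dinkelbach} W. Dinkelbach, On nonlinear fractional programming, Management Science 13 (1967).

\bibitem{Feige} U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998).

\bibitem{FKP} U. Feige, G. Kortsarz, D. Peleg, The dense $k$-subgraph problem, Algorithmica 29 (2001).

\bibitem{FLT} U. Feige, L. Lov\'asz, P. Tetali, Approximating min sum set cover, Algorithmica 40 (2004).

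\bibitem{GSS} D. Garc\'ia-Soriano, A. Schohn, Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering, arXiv:2607.27829 (2026).

\bibitem{GR} J. F. Gon\c{c}alves, M. G. C. Resende, An evolutionary algorithm for manufacturing cell formation, Comput. Ind. Eng. 47 (2004).

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

\bibitem{KT} J. Kleinberg, \'E. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, J. ACM 49 (2002).

\bibitem{KC} C. S. Kumar, M. P. Chandrasekharan, Grouping efficacy: a quantitative criterion for goodness of block diagonal forms of binary matrices in group technology, Int. J. Prod. Res. 28 (1990).

\bibitem{Manurangsi} P. Manurangsi, Almost-polynomial ratio Almost-ETH-hardness of approximating Densest $k$-Subgraph, arXiv:1611.05991, version of October 2026; earlier version in STOC 2017.

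\bibitem{Pinheiro} R. G. S. Pinheiro, I. C. Martins, F. Protti, L. S. Ochi, L. G. Simonetti, A. Subramanian, On solving manufacturing cell formation via bicluster editing, Eur. J. Oper. Res. 254 (2016); arXiv:1312.3288.

\bibitem{Raz} R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).

\end{thebibliography}

\end{document}
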